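# Resilience of Locally Routed Network Flows under Dynamic Capacity Allocation: A Sharp Law for a Single Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a sudden loss of capacity a running flow network can survive when its operator can throttle links over time but cannot alter the local routing policies. Flow crosses one link per time step and cannot be stored. A link fails irreversibly when it is overloaded or feeds a node with no way out. The operator is centralized and knows the whole shock when it strikes. Consider an acyclic network of depth $d$ and min-cut capacity $\kappa$ in which each link initially carries at most a fraction $x<1$ of its capacity. For every shock smaller than $\kappa(1-x)^{\lceil\log_2(d+1)\rceil}$, we compute in polynomial time a capacity allocation that averts systemic failure under every local routing policy. As a worst-case bound, this is exact when $d+1$ is a power of two, and tight within a factor $1-x$ otherwise. In contrast, an allocation that is constant in time can be defeated by a shock that is exponentially small in $d$. We also quantify the value of advance notice. Finally, for networks with $n$ nodes and one origin with inflow $\lambda$, the worst-case gap between $\kappa$ and the resilience is $\Theta(\lambda\log n)$ when the operator also chooses the initial flow.

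## I. Introduction

In road and data networks, routing decisions are often made by agents who see only their immediate surroundings. A local loss of capacity can then grow into a systemic failure. Yazıcıoğlu, Roozbehani, and Dahleh [1] showed that such failures can be prevented by *reducing* capacities. If the capacities of an acyclic network are lowered to a feasible balanced flow, then every local routing policy is safe. Their result assumes an initially empty network, and its counterpart for speed limits [2] assumes small initial densities. They proposed the design of dynamic capacity allocation policies as a future direction. The difficulty in a running network is that flow in transit cannot be recalled. This flow can destroy links that the shock spared, and those failures can trap more flow.

Earlier work on the resilience of network flows treats other settings. Como et al. [3] characterized the strong resilience of distributed routing in continuous time. Savla, Como, and Dahleh [4] studied a discrete-time cascade model close to ours, with disturbances that unfold over time and are hidden from the routing policies. They obtained recursive upper bounds that are tight under additional conditions. Their general lower bound is the smallest residual capacity of a single link. The min-cut bound is attained in [5], where links have buffers and the routing is designed together with the flow control. Cascades have also been controlled by removing components [6] and, in power grids, by shedding load [7], [8]. In a model with loads on nodes, [9] gives a cut condition for the lossless redistribution of failed load.

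In this paper, we determine the worst-case power of dynamic capacity allocation against a single shock in the model of [1]. We assume a centralized operator who learns the entire shock $s\ge0$ steps before it takes effect. For acyclic networks of depth $d$, min-cut capacity $\kappa$, and initial link utilization at most $x$, every shock smaller than
$$\kappa(1-x)^k,\qquad k=\min\{i\ge1:\ 2^{i-1}(s+2)\ge d+1\}, \tag{1}$$
can be survived under every local routing policy. The bound is exact in the worst case when $d+1=2^{k-1}(s+2)$, and is otherwise tight within a factor $1-x$. Without notice, the worst-case resilience therefore decays polynomially in $d$, with exponent exactly $\log_2\frac1{1-x}$.

Our construction uses the push and relabel operations of classical flow algorithms [10], [11]. Reading distance labels as times is an idea from earliest arrival flows [12], [13], and obtaining safety from balanced capacities is the idea of [1]. The new ingredient is a procedure that abandons nested regions of the network. Each abandonment doubles the time available for rerouting and multiplies the loss by at most $1/(1-x)$.

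Section II fixes the notation, and Section III describes the model. Section IV contains the results and their proofs. Section V lists open problems.

## II. Preliminaries

### A. Notation

Inequalities and minima of vectors are taken entrywise. For a vector $z$ and a set $A$ of indices, $z(A)=\sum_{i\in A}z_i$. We write $\|z\|$ for the $\ell_1$ norm and $\mathbb 1[\cdot]$ for an indicator.

### B. Graph basics

A *flow network* is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ without isolated nodes in which every node has a path to a destination. The *destinations* $\mathcal V_D$ are the nodes without outgoing links, and the *origins* $\mathcal V_O\neq\emptyset$ are the nodes without incoming links.

The links leaving and entering a node set $S$ form $\mathcal E_S^+$ and $\mathcal E_S^-$, written $\mathcal E_v^\pm$ for a single node. For $z\in\mathbb R^{\mathcal E}$, $z(S,S')$ is the sum of $z$ over the links with tail in $S$ and head in $S'$. The *depth* of an acyclic network is the largest number of links on a path. For capacities $C\in\mathbb R_+^{\mathcal E}$, the *min-cut capacity* is
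$$\kappa=\min\{C(\mathcal E_S^+):\ S\subseteq\mathcal V\setminus\mathcal V_D,\ S\cap\mathcal V_O\ne\emptyset\}.$$

## III. System Model

**Definition** (*Operating Point*). Each origin $v$ has a constant inflow $\lambda_v>0$, and $\lambda_v=0$ elsewhere. A flow $f\ge0$ is *balanced* if $\lambda_v+f(\mathcal E_v^-)=f(\mathcal E_v^+)$ for all $v\notin\mathcal V_D$. An operating point is a balanced flow $f^\circ\le C$. It has *utilization at most* $x\in(0,1)$ if $f^\circ\le xC$.

**Definition** (*Shock*). A shock is a vector $0\le\delta\le C$, of size $\|\delta\|$. It is revealed at time $0$ and takes effect at an integer time $s\ge0$, called the *notice*. Let $\hat C=C-\delta$. The physical capacity $C_e(t)$ is $0$ if $e$ has failed by time $t$. Otherwise it is $C_e$ for $t<s$ and $\hat C_e$ for $t\ge s$. A link is *operational* if $C_e(t)>0$. A non-destination node is *dead* if it has no operational outgoing link.

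**Definition** (*Capacity Allocation*). An allocation is a sequence $a(t)\in\mathbb R_+^{\mathcal E}$, $t=0,1,\dots$. It yields the *posted capacities* $u(t)=\min\{a(t),C(t)\}$. A non-destination node $v$ with inflow $\mu_v(t)$ is *overloaded* if $\mu_v(t)>\sum_{e\in\mathcal E_v^+}u_e(t)$.

**Definition** (*Local Routing Policy*). At each $v\notin\mathcal V_D$, a local routing policy splits $\mu_v(t)$ into amounts $r_e(t)\ge0$, $e\in\mathcal E_v^+$, that sum to $\mu_v(t)$. The split is a fixed function of $\mu_v(t)$ and of the posted and physical capacities on $\mathcal E_v^+$. If $v$ is not overloaded, then $r_e(t)\le u_e(t)$ for all $e\in\mathcal E_v^+$. A policy is *proper* if nodes that are not dead route only to operational links.

For example, splitting in proportion to the posted capacities, or to the physical ones when all posted ones vanish, is proper. Properness prevents a node from discarding flow for free into a failed link. We need it only for the impossibility results.

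**Definition** (*Controlled Network Flow*). Let $f(0)=f^\circ$ and $\mu_v(t)=\lambda_v+\sum_{e\in\mathcal E_v^-}f_e(t)$. A link $e=(v,w)$ fails at time $t+1$ if

- (F1) $r_e(t)>u_e(t)$, or
- (F2) $f_e(t)>0$ and $w$ is dead at time $t$.

In these cases $f_e(t+1)=0$, and otherwise $f_e(t+1)=r_e(t)$. The system is *transferring* if $(C(t),f(t))$ converges and the limiting flow is balanced.

For $s=0$ and $a(t)\equiv C$, these are the dynamics of [1], started from $f^\circ$ instead of the zero flow. Two consequences will be used repeatedly. First, $f_e(t+1)\le u_e(t)\le a_e(t)$. Second, a link fails at time $t+1$ only if one of its ends is overloaded at time $t$: the tail under (F1), and the head under (F2).

**Definition** (*Controlled Resilience*). Given a network, an operating point, and a routing policy, $\Gamma_s$ is the infimum of $\|\delta\|$ over the shocks with notice $s$ for which no allocation makes the system transferring.

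Since the dynamics are deterministic, allowing feedback would not change $\Gamma_s$. With a single origin, removing capacity from a minimum cut shows that $\Gamma_s\le\kappa-\lambda$.

## IV. Main Results

We establish the following.

1. In acyclic networks, a dynamic allocation survives every shock below (1), under all local routing policies (Theorem 4.5).
2. This bound is sharp in the worst case, and constant allocations can be exponentially weaker (Theorems 4.7 and 4.8).
3. With one origin, the best operating point still leaves a worst-case gap of order $\lambda\log n$ from the min-cut capacity (Theorem 4.9).

### A. Containing Cascading Failures via Dynamic Capacity Allocation

Fix an acyclic network of depth $d$, an operating point $f^\circ\le xC$, and a shock $\delta$ with notice $s$. Let $k$ be as in (1), and define the *deadlines* $T_j=2^j(s+2)-2$. Then
$$T_0=s,\qquad T_{j+1}=2T_j+2,\qquad T_{k-1}\ge d-1.$$

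The idea is as follows. If some links will be lost at time $T$, their flow can be diverted up to $T$ links upstream. Where this does not suffice, we find a region whose outgoing links are saturated. Failures need $T+2$ further steps to reach the links that feed this region. We abandon the region and repeat with the later deadline.

Let $b=\min\{f^\circ,\hat C\}$ and $g=f^\circ-b$, so that $0\le g\le\delta$. The following procedure is run once, at time $0$. It maintains a *plan* $p\in\mathbb R_+^{\mathcal E}$ and integer *labels* $\pi_v$. The *excess* of $v\notin\mathcal V_D$ is
$$\epsilon_v=\lambda_v+p(\mathcal E_v^-)+g(\mathcal E_v^-)-p(\mathcal E_v^+). \tag{2}$$
Initially $p=b$, $\pi=0$, and $U_{-1}=\emptyset$, so $\epsilon_v=g(\mathcal E_v^+)$.

**Phase $j$**, for $j=0,\dots,k-1$:

1. *Close.* Let $Z_j\supseteq U_{j-1}$ be the set of nodes with no path to a destination that avoids $U_{j-1}$ and uses only links with $\hat C_e>0$. For each $e\in\mathcal E_{Z_j}^-$, record $q_e^j=p_e$ and set $p_e=0$. Put $q^j_e=0$ on all other links. The nodes outside $Z_j$, and the links between them, are *active* in this phase.

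2. Perform $T_j+1$ rounds, each consisting of a push and then a relabel. Both use an auxiliary network in which each active link $e=(v,w)$ contributes
   - (a) an arc $v\to w$ of capacity $\hat C_e-p_e$, if $\pi_v=\pi_w$;
   - (b) an arc $w\to v$ of capacity $p_e$, if $\pi_w=\pi_v+1$;
   - (c) an arc $w\to v$ of capacity $p_e-b_e$, if $\pi_v=\pi_w=0$.

   *Push.* Send a maximum flow from the active non-destination nodes, with supplies $\epsilon_v$, to the destinations. Flow on an arc (a) increases $p_e$, and flow on an arc (b) or (c) decreases it.

   *Relabel.* Recompute the arc capacities. Add one to the label of every active node that has positive excess or is reachable from such a node along arcs of positive capacity.

3. Set $U_j=Z_j\cup\{v:\pi_v>0\}$.

The arcs (c) allow diversions planned in earlier phases to be revised. They keep diverted flow from entering the regions that are abandoned later.

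**Lemma 4.1.** *Throughout the rounds of phase $j$, every active link $e=(v,w)$ satisfies $0\le p_e\le\hat C_e$ and*

- (P1) $\pi_v>\pi_w\Rightarrow p_e=\hat C_e$;
- (P2) $p_e>0\Rightarrow\pi_w\le\pi_v+1$;
- (P3) $\pi_v=0<\pi_w\Rightarrow p_e\le b_e$;
- (P4) $\pi_w=0\Rightarrow p_e\ge b_e$.

*Destinations keep label $0$. During the rounds, the excesses of active nodes are nonnegative and nonincreasing. Their labels are at most $T_j$ before the last relabel. An active node that ends the phase with positive excess has label $T_j+1$.*

*Proof.* At the start of a phase all active labels are zero. Thus (P1)–(P3) are trivial, and (P4) is inherited from the previous phase or from $p=b$. The arc capacities ensure that pushes preserve all these properties.

A relabel could break (P1) only by raising $v$ but not $w$ when $\pi_v=\pi_w$. In that case the arc (a) has zero capacity, so $p_e=\hat C_e$. The same argument with the arcs (b) and (c) gives (P2) and (P3). Raising labels cannot break (P4).

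Since each push is maximum, no destination is reachable from a remaining excess. Closing can only increase the excesses of active nodes, and pushes decrease them without making them negative. Hence a node with positive excess at the end was raised in all $T_j+1$ rounds. No label rises by more than one in a round. ∎

We next bound the size of the abandoned region.

**Lemma 4.2.** *The set $U=U_{k-1}$ satisfies $C(\mathcal E_U^+)\le(1-x)^{-k}\|\delta\|$.*

*Proof.* For a node set $S$, define
$$D(S)=\|\delta\|+\hat C(\mathcal E_S^+)-g(S,S).$$
Then $D(\emptyset)=\|\delta\|$. Since $\|\delta\|\ge\delta(\mathcal E_S^+)+g(S,S)$, we have
$$C(\mathcal E_S^+)\le D(S). \tag{3}$$
A link leaving $Z_j$ either leaves $U_{j-1}$ or has $\hat C_e=0$. Hence $D(Z_j)\le D(U_{j-1})$.

Consider the end of phase $j$, and put $Z=Z_j$, $X=U_j\setminus Z$, and $A=\mathcal V\setminus U_j$. Summing (2) over $X$ and using $p(X,Z)=0$ gives
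$$p(X,A)\le\lambda(X)+p(A,X)+g(A,X)+p(Z,X)+g(U_j,X).$$
By (P1), the left side equals $\hat C(X,A)$. By (P3) and the balance of $f^\circ$, the first three terms on the right sum to at most
$$\lambda(U_j)+f^\circ(A,U_j)=f^\circ(\mathcal E_{U_j}^+).$$
Using $p(Z,X)\le\hat C(Z,X)$ and adding $\hat C(Z,A)$ to both sides, we obtain
$$\hat C(\mathcal E_{U_j}^+)\le\hat C(\mathcal E_Z^+)+f^\circ(\mathcal E_{U_j}^+)+g(U_j,X).$$
Moreover, $g(U_j,X)\le g(U_j,U_j)-g(Z,Z)$. Together with $f^\circ\le xC$ and (3), this yields
$$D(U_j)\le D(Z_j)+f^\circ(\mathcal E_{U_j}^+)\le D(U_{j-1})+xD(U_j).$$
Thus $D(U_j)\le D(U_{j-1})/(1-x)$, and the claim follows from (3). ∎

We now turn the run of the procedure into an allocation. A *moment* is a state of the procedure between two operations, whereas *time* refers to the network dynamics.

Let $j(v)$ be the last phase in which $v$ is active, with $j(v)=-1$ for $v\in Z_0$. Let $m(v,t)$ be the last moment, up to the end of phase $j(v)$, at which $\pi_v\le t$. If $j(v)=-1$, it is the initial moment. Let $p^{v,t}$ be the plan at $m(v,t)$. For $e=(v,w)$, define
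$$a_e(t)=p_e^{v,t}+g_e\,\mathbb 1[t<T_0]+\sum_{j=0}^{k-1}q_e^j\,\mathbb 1[t<T_j]. \tag{4}$$
Thus a push on $e$ made while $\pi_v=i$ takes effect at time $i$, and a closure in phase $j$ takes effect at time $T_j$. The construction gives three facts.

- (A1) If $j(w)<j(v)$, then $e$ is closed in phase $i=j(w)+1$, and $a_e(t)=g_e\mathbb 1[t<T_0]+q_e^i\mathbb 1[t<T_i]$. Otherwise $e$ is never closed.
- (A2) If $j(v)\ge0$ and $t\ge T_{j(v)}$, then $m(v,t)$ follows the last push of phase $j(v)$, and $a_e(t)$ is the final value of $p_e$. The latter also holds if $j(v)=-1$ and $t\ge T_0$.
- (A3) We have $a_e(t)\le\hat C_e+g_e\mathbb 1[t<s]$. Hence $u_e(t)=a_e(t)$ unless $e$ has failed by time $t$.

Call $v$ *exposed* if $j(v)\ge0$ and its final label is $T_{j(v)}+1$.

**Lemma 4.3.** *Under (4) and any local routing policy, each $v\notin\mathcal V_D$ satisfies $\mu_v(t)\le\sum_{e\in\mathcal E_v^+}a_e(t)$, except possibly when $v\in Z_0$ and $t\ge T_0$, or when $v$ is exposed and $t\ge T_{j(v)}$.*

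*Proof.* We first show that every incoming link $e=(y,v)$ satisfies
$$f_e(t)\le p_e^{v,t}+g_e. \tag{5}$$
The link $e$ has not been closed by the moment $m(v,t)$. For $t=0$, only arcs (a) and (c) have changed $p_e$ by then. So $p_e^{v,0}\ge b_e$, which is (5).

For $t\ge1$, let $\bar p_e$ denote $p_e$ plus any amount removed from it so far by closing. By (4), $f_e(t)\le a_e(t-1)$ is at most $g_e$ plus the value of $\bar p_e$ at $m(y,t-1)$. The value of $\bar p_e$ at $m(v,t)$ is $p_e^{v,t}$. Between these moments, $\bar p_e$ changes only in pushes at which both $y$ and $v$ are active. There are two cases.

- If $m(y,t-1)$ comes first, such pushes have $\pi_y\ge t\ge\max\{1,\pi_v\}$. Neither (b) nor (c) is present, so $\bar p_e$ can only increase.
- If $m(v,t)$ comes first, such pushes have $\pi_v\ge t+1\ge\pi_y+2$. No arc is present, so $\bar p_e$ is unchanged.

This proves (5). By (2), it follows that $\mu_v(t)\le p^{v,t}(\mathcal E_v^+)+\epsilon_v$, with the excess evaluated at $m(v,t)$.

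Let $j=j(v)$. If $j=-1$, this excess is $g(\mathcal E_v^+)$, which (4) covers for $t<T_0$. Otherwise it is at most its value just after the closing step of phase $j$. That value is $g(\mathcal E_v^+)+q^0(\mathcal E_v^+)$ if $j=0$. It is $q^j(\mathcal E_v^+)$ if $j\ge1$, because $v$ ended the previous phase with label zero and hence without excess. So (4) covers the excess for $t<T_j$. For $t\ge T_j$, (A2) and Lemma 4.1 show that the excess is zero unless $v$ is exposed. ∎

It remains to show that failures cannot outrun the allocation. From here on, $p$ and $\pi$ denote final values. Let $Y$ consist of the origins outside $U$ and all nodes reachable from them along links with $p_e>0$.

**Lemma 4.4.** *Under (4) and any local routing policy, no node of $Y$ is ever overloaded.*

*Proof.* Since $p$ vanishes on the links entering $Z_{k-1}$, all nodes of $Y$ are active in the last phase. Each non-destination node of $Y$ is reached from a label-zero origin by at most $d-1$ links with $p_e>0$. By (P2), its label is at most $d-1\le T_{k-1}$. So no node of $Y$ is exposed.

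Define
$$\omega_v=\begin{cases}\infty,&v\in Y\cup\mathcal V_D,\\ T_{j(v)+1}-\pi_v,&\text{otherwise,}\end{cases}\qquad \theta_v=\omega_v-\mathbb 1[v\text{ is exposed}].$$
Nodes of $Z_0$ have $\theta_v=\omega_v=T_0$. Nodes active in phase $j$ have $\omega_v\ge T_j+1$ and $\theta_v\ge T_j$. Exposed nodes have $\theta_v=T_{j(v)}$. In particular, the inequality of Lemma 4.3 holds whenever $t<\theta_v$.

We claim that, for each link $e=(v,w)$,
$$t<\theta_v\ \text{ and }\ a_e(t)>0\quad\Longrightarrow\quad t\le\omega_w. \tag{6}$$
We may assume that $\omega_w<\infty$ and $t>T_0$. Then $j(v)\ge0$.

1) Suppose that $j(w)<j(v)$, and let $i=j(w)+1$. By (A1), $t<T_i$ and $q_e^i>0$. Hence $i\ge1$. At the end of phase $i-1$, the plan was positive on $e$ and $v$ had label zero. By (P2), $\pi_w\le1$, so $\omega_w\ge T_i-1\ge t$.

2) Suppose that $j(w)\ge j(v)=j$. If $t\le T_j$, then (6) is immediate. Otherwise $p_e>0$ by (A2). Since $w\notin Y$, also $v\notin Y$, and so $t\le T_{j+1}-\pi_v-1$. If $j(w)>j$, then $\omega_w>T_{j+1}>t$. If $j(w)=j$, then (P2) gives $\omega_w\ge T_{j+1}-\pi_v-1\ge t$.

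This proves (6).

We now show that no node $v$ is overloaded at a time $t<\theta_v$, which proves the lemma. Take a counterexample with the smallest $t$. By Lemma 4.3 and (A3), some link $e=(v,w)$ with $a_e(t)>0$ failed at a time $t'+1\le t$. As $v$ was not overloaded at $t'$, the cause was (F2). So $w$ was dead and overloaded at $t'$.

Minimality gives $t'\ge\theta_w$, while (6) gives $t'\le\omega_w-1$. Therefore $w$ is exposed and $t'=T_j$, where $j=j(w)$. By the definition of $Z_j$, there is a link $e'=(w,z)$ that is active in phase $j$ and has $\hat C_{e'}>0$. Both of its ends have $\theta\ge T_j$, so by minimality neither was overloaded before $T_j$. Hence $e'$ is operational at time $T_j$. This contradicts the fact that $w$ is dead then. ∎

**Theorem 4.5.** *Consider an acyclic network of depth $d$, an operating point with utilization at most $x$, and a shock $\delta$ with notice $s$. Let $k$ be as in (1). There is an allocation, computable with $O(d+s)$ maximum flow computations, such that the following hold under every local routing policy.*

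1. *The state is eventually constant, and the total flow into the destinations is then at least*
$$\lambda(\mathcal V_O)-x(1-x)^{-k}\|\delta\|.$$
2. *If $\|\delta\|<\kappa(1-x)^k$, then the system is transferring.*

*In particular, $\Gamma_s\ge\kappa(1-x)^k$.*

*Proof.* Use (4). The number of pushes is $s+1$ if $k=1$, and at most $2^k(s+2)\le4d$ otherwise.

By (A2), $a(t)=p$ for $t\ge T_{k-1}$. Failures are irreversible, so $C(t)$ is eventually constant. By induction along a topological order, so is $f(t)$.

In the final state, the nodes of $Y$ are not overloaded. They therefore route only along links with $p_e>0$. These links lead into $Y$ and lose no flow, since neither end is overloaded. Hence the destinations receive at least $\lambda(\mathcal V_O\setminus U)$. The first claim follows from Lemma 4.2 and
$$\lambda(U)\le f^\circ(\mathcal E_U^+)\le xC(\mathcal E_U^+).$$

If $\|\delta\|<\kappa(1-x)^k$, then $C(\mathcal E_U^+)<\kappa$. As $U$ contains no destination, it contains no origin. All origins thus lie in $Y$. By acyclicity, the nodes outside $Y$ receive no flow in the final state, so the final flow is balanced. ∎

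**Remark.** For $s=0$, we have $k=\lceil\log_2(d+1)\rceil$. Each doubling of $s+2$ removes one factor $1-x$ from (1), until $k=1$ at $s\ge d-1$. For a single origin with $x=\lambda/\kappa$, the bound then equals the largest possible value, $\kappa-\lambda$.

### B. Cascading Failures That No Allocation Can Avert

A *pipe* is a path whose interior nodes have one incoming and one outgoing link, and whose last node has only one incoming link. Suppose that a pipe of $\ell$ links ends at $w$ and that none of its links has failed by time $\ell$. Then, under any allocation,
$$\mu_w(t)=\mu_w(0)\qquad\text{for all }t<\ell. \tag{7}$$

**Lemma 4.6.** *Let $B\ge2$ and $k\ge1$ be integers, and put $L_j=2^j(s+B)-B+1$. Suppose that nodes $w_0,\dots,w_{k-1}$ satisfy the following.*

- *The node $w_{k-1}$ is an origin. For $j<k-1$, a pipe $P_j$ of $L_j$ links leads from $w_{j+1}$ to $w_j$.*
- *The node $w_0$ has a single outgoing link $e$, and $\hat C_e<\mu_{w_0}(0)$.*
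- *For $j\ge1$, the node $w_j$ has at most $B-1$ outgoing links outside $P_{j-1}$, called side links. Their total capacity is less than $\mu_{w_j}(0)$.*

*Then the system is non-transferring under every allocation and every proper policy.*

*Proof.* Let $P_{k-1}$ be empty. We show by induction that, at time $L_j$, either $w_j$ is dead or a link of $P_j$ has failed. For $j=k-1$, this says that an origin is dead.

Suppose that neither alternative holds. By (7), or because $w_j$ is an origin, $\mu_{w_j}(t)=\mu_{w_j}(0)$ for $t<L_j$. For $j=0$, the only outgoing link then fails by time $s+1=L_0$, a contradiction.

Let $j\ge1$ and $\ell=L_{j-1}$, so that $L_j=2\ell+B-1$. Call a time $t<L_j$ *idle* if $w_j$ routes nothing into $P_{j-1}$ at $t$. By properness, each idle time causes an operational side link to fail. There are thus at most $B-1$ idle times.

Let $h(t)$ be the number of links of $P_{j-1}$ before its first non-operational link, with $h(t)=\ell$ if there is none. This function is nonincreasing. If $\ell\le t<L_j$ and $h(t)\ge1$, then the head of link number $h(t)$ is dead. This is clear for $h(t)<\ell$, and it is the induction hypothesis for $h(t)=\ell$. That link carries what $w_j$ routed into the pipe at time $t-h(t)$. By (F2), $h(t+1)<h(t)$ unless $t-h(t)$ is idle.

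Since $t-h(t)$ is strictly increasing, each idle time stalls $h$ at most once. So $h$ first reaches zero at some time $t_1\le L_j$. More precisely, $t_1\le2\ell+i$, where $i$ is the number of idle times before $t_1$. By properness, all times in $[t_1,L_j)$ are idle. This gives at least $i+L_j-t_1\ge B-1$ idle times. Hence all side links have failed as well, and $w_j$ is dead at time $L_j$, a contradiction. ∎

Let $\Phi(x,d,s)$ be the infimum of $\Gamma_s/\kappa$ over acyclic networks of depth at most $d$, operating points with utilization at most $x$, and local routing policies.

**Theorem 4.7.** *For $x\in(0,1)$, $d\ge1$, $s\ge0$, and $k$ as in (1),*
$$(1-x)^k\le\Phi(x,d,s)\le(1-x)^{k-1}.$$
*Equality holds on the left whenever $d\ge2^{k-1}(s+2)-s-k$. In particular, if $d+1$ is a power of two, then*
$$\Phi(x,d,0)=(1-x)^{\log_2(d+1)}.$$
*The upper bounds hold already for single-origin networks, under every proper policy.*

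*Proof.* The lower bound is Theorem 4.5. For the upper bound, fix $y\in(0,x)$ and put $c_j=(1-y)^{k-1-j}$. Build the chain of Lemma 4.6 with $B=2$ and one destination, as follows.

- The links of $P_j$ have capacity $c_j$.
- Each $w_j$ with $j\ge1$ has a side link of capacity $yc_j$ to the destination.
- The node $w_0$ has a link of capacity $c_0$ to the destination.

Since $c_j=c_{j-1}+yc_j$, the capacities form a flow of value $1$, so $\kappa=1$. Take $\lambda=x$ and $f^\circ=xC$. Then $\mu_{w_j}(0)=xc_j>yc_j$.

The shock that lowers the outgoing link of $w_0$ to $yc_0$ has size $(1-y)^k$. By Lemma 4.6, no allocation survives it under any proper policy. The depth of the network is
$$1+\sum_{j=0}^{k-2}L_j=2^{k-1}(s+2)-s-k.$$
Letting $y\uparrow x$ proves the claims of equality, which include the case $k=1$. For $k\ge2$, the same construction with $k-1$ in place of $k$ has depth less than $d$, by (1). This gives the general upper bound. ∎

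For example, at half utilization and without notice, the worst-case resilience is exactly $\kappa/(d+1)$ when $d+1$ is a power of two. The next result shows that varying the allocation over time is essential to such a guarantee.

**Theorem 4.8.** *For all $x\in(0,1)$, $d\ge1$, and $s\ge0$, there are an acyclic network of depth $d$, an operating point with utilization at most $x$, a proper policy, and a shock of size $\kappa(1-x/2)^d$ for which no constant allocation makes the system transferring.*

*Proof.* Take the network and shock of the previous proof with $k=d$ and $y=x/2$, but let each pipe be a single link. A node that is not overloaded fills its outgoing pipe first. An overloaded node exceeds the posted capacity of every operational outgoing link, and so is dead one step later.

Suppose that a constant allocation makes the system transferring. We show by downward induction that $w_j$ is never dead and always has inflow greater than $yc_j$. This holds at the origin.

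If it holds for some $j\ge1$, then $w_j$ is never overloaded, so $P_{j-1}$ never fails. Since $w_j$ is not overloaded at time $0$, the posted capacity of $P_{j-1}$ is at least $xc_j-yc_j=yc_j$. Thus $P_{j-1}$ carries at least $yc_j>yc_{j-1}$ at all times $t\ge1$, and it carries $xc_{j-1}>yc_{j-1}$ at time $0$. As it never fails, (F2) implies that $w_{j-1}$ is never dead.

It follows that $w_0$ is never dead. But it is overloaded at time $s$, a contradiction. ∎

### C. Choosing the Operating Point

The operator may also act before any shock is known, since posting a balanced flow as the capacities enforces that flow [1]. For a single-origin network and a routing policy, let $\Gamma^*$ be the supremum of $\Gamma_0$ over all operating points.

**Theorem 4.9.** *Consider single-origin networks with $0<\lambda<\kappa$.*

1. *For every such network with $n$ nodes, possibly with cycles, and every local routing policy,*
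$$\Gamma^*\ge\kappa(1-\lambda/\kappa)^{\lceil\log_2n\rceil}\ge\kappa-\lambda\lceil\log_2n\rceil.$$
2. *For each integer $h\ge1$, there is an acyclic network with $10^h$ links such that $\Gamma^*\le\kappa-\lambda(1+h/2)$ for all $\lambda\le2^{-h}\kappa$ and all proper policies.*
3. *For all integers $B\ge2$ and $k\ge1$, there is an acyclic network of depth at most $2^{k-1}B$ such that $\Gamma^*\le\kappa B^{-k}$ for all $\lambda>(1-1/B)\kappa$ and all proper policies.*

*In particular, the supremum of $(\kappa-\Gamma^*)/\lambda$ over instances with at most $n$ nodes is $\Theta(\log n)$.*

*Proof.* 1) Take a maximum flow $f^*$ with acyclic support, and let $f^\circ=(\lambda/\kappa)f^*$. The support has min-cut capacity $\kappa$ and depth at most $n-1$. Apply the allocation of Theorem 4.5 to it with $x=\lambda/\kappa$, and allocate zero to all other links. Those links carry no flow, add no posted capacity, and can only keep a node from being dead. The proof of the theorem therefore applies unchanged. The second inequality is Bernoulli's.

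2) Build a binary tree of *junctions*, whose root has height $h$ and is the origin. A junction of height $0$ has one link of capacity $1$ to the destination, called an *exit*. A junction of height $j\ge1$ is joined to each of its two children by a pipe with $4\cdot10^{j-1}$ links of capacity $2^{j-1}$. Then $\kappa=2^h$, and there are $10^j$ links below a junction of height $j$.

Fix any operating point. In each pair of siblings, call one with the larger initial inflow *heavy* and the other *light*. Call the root heavy too. The initial inflows of the heavy junctions sum to at least $\lambda(1+h/2)$.

Each heavy junction $v$ *owns* the exit reached by descending from $v$ through light junctions. Every exit has exactly one owner. For $\eta\in(0,1)$, let the shock lower the exit owned by $v$ to $(1-\eta)\mu_v(0)$, which is possible because $\lambda\le1$. Its size is at most $\kappa-(1-\eta)\lambda(1+h/2)$.

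Let $v$ be heavy, of height $j$, and put $N=10^j$. If $\mu_v(0)=0$, then all exits below $v$ have zero capacity. Otherwise, we claim by induction on $j$ that, at time $4N$, either $v$ is dead or a link of the pipe into $v$ has failed.

Suppose not. Then $v$ has inflow $\mu_v(0)$ at all times $t<4N$, by (7) or because it is the origin. Every path from $v$ through an exit that $v$ does not own passes through a lower heavy junction and its pipe. By induction, each such path contains a non-operational link from time $N$ on. So, for each $t\in[N,4N)$, part of the flow that is at $v$ at time $t$ is lost.

Thus some node $z$, at distance $i$ from $v$, has an outgoing link $e$ with $r_e(t+i)>0=f_e(t+i+1)$. If $e$ is operational at time $t+i$, it fails at the next step. If not, then $z$ is dead by properness. In that case $z\ne v$, and the link into $z$, which carries flow, fails at the next step by (F2).

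Either way, a link below $v$ ceases to be operational at time $t+i+1$, where $i$ is the distance from $v$ to one of its ends. A link does so only once, so it accounts for at most two values of $t$. There are $3N$ values of $t$ and only $N$ links, a contradiction.

The claim at the root shows that the origin dies. Letting $\eta\downarrow0$ gives the bound.

3) Use a $B$-ary tree of junctions of height $k-1$, again with exits of capacity $1$. Join each junction of height $j\ge1$ to its children by pipes with $L_{j-1}$ links of capacity $B^{j-1}$, where $L_j$ is as in Lemma 4.6 with $s=0$. Then $\kappa=B^{k-1}$, and the depth is at most $2^{k-1}B$.

Given an operating point, descend from the root, always choosing a child with the largest inflow. The junction $w_j$ reached at height $j$ has inflow greater than $(B-1)B^{j-1}$. Removing $1/B=\kappa B^{-k}$ from the exit of $w_0$ therefore meets the conditions of Lemma 4.6.

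The final statement follows from 1) and 2), since the network in 2) has at most $10^h+1$ nodes. ∎

**Remark.** Part 3 gives a decay of order $d^{-\log_2B}$ for fixed $B$. As $\lambda/\kappa$ decreases to $1-1/B$, the exponent guaranteed by Theorem 4.5 tends to the same value $\log_2B$. So, as the load decreases to any of $1/2,2/3,3/4,\dots$, the best operating point gives no improvement in the worst-case exponent.

## V. Conclusions and Future Work

For acyclic networks and a single fully observed shock, we determined the worst-case resilience achievable by dynamic capacity allocation, exactly for infinitely many depths and within a factor $1-x$ for all others. The allocation needs no knowledge of the routing policy. Since the matching upper bounds apply to a fully informed operator, the remaining loss is due to flow already in transit.

Three questions are left open. The first is whether nodes that exchange messages only with their neighbors can achieve the same law. The second concerns disturbances that unfold over time and are not known in advance, as in [4]. The third is whether, at a small fixed ratio $\lambda/\kappa$, a well-chosen operating point can secure a fraction of $\kappa$ that does not depend on the depth. Theorem 4.9 rules this out for $\lambda/\kappa>1/2$.

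## References

[1] A. Y. Yazıcıoğlu, M. Roozbehani, and M. A. Dahleh, "Resilience of locally routed network flows: More capacity is not always better," arXiv:1608.04155, 2016.

[2] A. Y. Yazıcıoğlu, M. Roozbehani, and M. A. Dahleh, "Resilient operation of transportation networks via variable speed limits," arXiv:1609.06700, 2016.

[3] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical networks, Part II: Strong resilience, equilibrium selection and cascaded failures," *IEEE Trans. Automatic Control*, vol. 58, no. 2, pp. 333–348, 2013.

[4] K. Savla, G. Como, and M. A. Dahleh, "Robust network routing under cascading failures," *IEEE Trans. Network Science and Engineering*, vol. 1, no. 1, pp. 53–66, 2014.

[5] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993, 2013.

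[6] A. E. Motter, "Cascade control and defense in complex networks," *Physical Review Letters*, vol. 93, 098701, 2004.

[7] D. Bienstock, "Optimal adaptive control of cascading power grid failures," arXiv:1012.4025, 2010.

[8] Q. Ba and K. Savla, "Computing optimal control of cascading failure in DC networks," arXiv:1712.06064, 2017.

[9] U. Pratap and C. A. Hans, "Capacity-aware redistribution control for mitigation of cascading failures in networks," arXiv:2611.24628, 2026.

[10] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[11] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *Journal of the ACM*, vol. 35, no. 4, pp. 921–940, 1988.

[12] E. Minieka, "Maximal, lexicographic, and dynamic network flows," *Operations Research*, vol. 21, no. 2, pp. 517–527, 1973.

[13] M. Skutella, "An introduction to network flows over time," in *Research Trends in Combinatorial Optimization*. Springer, 2009, pp. 451–482.
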